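# Random Initial Points Replace Geometry Improvement in Secant and Higher-Degree Interpolation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest model-based method for nonlinear equations and zero-residual least squares interpolates the residuals at the most recent iterates by polynomials of degree $d$, minimizes the model, and discards the oldest point. For $d=1$ this is Wolfe's secant method of 1959. Its classical theory assumes that the iterates stay in uniformly general position, and solvers enforce such conditions by geometry improvement. We prove that near a regular zero neither is needed. If the initial points are drawn at random within distance $r$ of the zero, then with probability $1-O(r^c)$ the unmodified method never breaks down and converges with its full order. We assume one generic condition on a derivative, and a random weight, drawn once, removes it. The geometry need not stay good: on an open set of problems the iterates become collinear. The proof shows that the iterates converge faster than their geometry can degenerate.

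## 1 Introduction

Model-based methods for derivative-free optimization (DFO) replace unavailable derivatives with those of an interpolation model [7]. We study them on the problem

$$\min_{x\in\mathbb R^n}\|F(x)\|^2,\qquad F:\mathbb R^n\to\mathbb R^p,\quad p\ge n, \tag{1}$$

near a point $x^*$ where $F$ vanishes and its Jacobian has rank $n$. This includes square systems of equations. One evaluation returns the vector $F(x)$.

Interpolation error bounds deteriorate as the points approach a degenerate configuration, and nothing keeps the iterates away from such configurations. Solvers such as POUNDers [19] therefore monitor the interpolation set and spend evaluations repairing it. Menickelly [15] proposed using randomization to avoid this expense. His basis sketching method still evaluates auxiliary points, in randomly selected directions, and [15] proves no convergence theorem for it.

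We show that, locally, a single random draw suffices for the whole run. After the initial points, every evaluation is made at the exact minimizer of the model, and the geometry is never measured or repaired.

### 1.1 Related Work

Linear interpolation at the last $n+1$ iterates is the sequential secant method [20]. For $p=n$ it coincides with Anderson acceleration [1] of depth $n$. Its order is the positive root of $\tau^{n+1}=\tau^n+1$, *provided* that the normalized differences of the iterates remain uniformly linearly independent [18, 16, 13]. This is a hypothesis on the entire trajectory. To our knowledge, no earlier theorem gives this order for the unmodified method, with $n\ge2$, from hypotheses on $F$ and typical initial points alone.

The usual response has been to change the method so that independence is enforced [10, 9, 14]. Griewank, Schlenkrich and Walther [11] dispense with independence, but use adjoint derivatives. The local theory of Zhang and Conn [21] for derivative-free least squares relies on maintaining well-poised sets.

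For scalar objectives, Fasano, Morales and Nocedal [8] observed that omitting geometry steps works well in experiments. Scheinberg and Toint [17] gave counterexamples to its convergence, and confined geometry steps to a criticality phase. Recent complexity results either correct the geometry or sample new points in random subspaces [3, 4, 5, 6].

Our proof borrows an idea from complex dynamics: the degree of a map limits how quickly its iterates can compress volume (see, e.g., [12]). We prove the real, perturbed version that we need from the Remez inequality of [2].

### 1.2 Motivation

Let $N_i=\binom{n+i}{i}$, so that a model of degree $d$ uses $N=N_d$ points. Let $\tau>1$ be the solution of

$$\sum_{i=0}^d\tau^{-N_i}=1. \tag{2}$$

For $d=1$ this is the secant order above. For $n=1$ and $d=2$ it is the order $1.839\ldots$ of Muller's method.

Call $N$ consecutive iterations a *sweep*. At order $\tau$, a sweep multiplies the number of correct digits by $\tau^N$. We will see that the *direction* of each new error is almost a fixed polynomial function, of degree $d+1$, of the direction of the discarded error. For most initial points, a sweep therefore multiplies the number of digits lost to bad geometry by little more than $d+1$. Since (2) has $d+1$ terms, of which $\tau^{-N}$ is strictly the smallest,

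$$\tau^N>d+1. \tag{3}$$

Convergence thus outpaces degeneration in every dimension and for every degree.

### 1.3 Contributions and Organization

Our main result, Theorem 1, states that the geometry-free method converges with order exactly $\tau$ from most initial sets near $x^*$. Section 2 rescales the interpolation system for points at very different distances from $x^*$. Section 3 estimates the step and its effect on probability densities. Section 4 states the algorithm and proves the theorem. Section 5 removes the generic assumption, combines the method with a global one, and shows that the classical hypothesis is false on an open set of problems.

## 2 Preliminaries on Interpolation Models

### 2.1 Residual Models

Fix $n,d\ge1$ and put $N_{-1}=0$. List the monomials of degree at most $d$ as $\phi_1=1,\phi_2,\dots,\phi_N$ in order of degree. Then $d_j:=\deg\phi_j$ equals $i$ exactly when $N_{i-1}<j\le N_i$.

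An ordered set $Y=(y_1,\dots,y_N)$, with $y_1$ the newest point, is *poised* if the Vandermonde matrix $[\phi_l(y_j)]$ is invertible. In that case $F$ has a unique interpolant $m_Y$ of degree at most $d$ on $Y$, and the next point is

$$x^+(Y)\in\arg\min\{\|m_Y(x)\|:\|x-y_1\|\le\Delta\}. \tag{4}$$

The radius $\Delta$ is fixed. Its only role is to exclude distant minimizers when $d\ge2$.

**Assumption 1.** $F$ is of class $C^{d+2}$ near $x^*$, $F(x^*)=0$, and $J=DF(x^*)$ has rank $n$.

In all proofs we translate so that $x^*=0$. Write $F=T+R$, where $T$ is the Taylor polynomial of degree $d$, and let $H$ be the homogeneous Taylor term of degree $d+1$. With $J^\dagger=(J^\top J)^{-1}J^\top$, define

$$G=J^\dagger H:\mathbb R^n\to\mathbb R^n,\qquad g=G/\|G\|.$$

**Assumption 2.** There is a $v\in\mathbb R^n$ with $\det DG(v)\ne0$.

For $d=1$ and $p=n$, this says that $D^2F(x^*)[v,\cdot]$ is invertible for at least one $v$.

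We have $m_Y=T+q$, where $q$ interpolates $R$. Let $\|q\|$ be the norm of its coefficient vector.

**Proposition 1.** *Under Assumption 1 there is a $\bar\Delta>0$, equal to $\infty$ if $d=1$, with the following property. Fix $\Delta\in(0,\bar\Delta]$. If $\|q\|$ and $\|y_1\|$ are small enough, then (4) has the unique solution*

$$x^+=-A(q)\,q(0),$$

*where $A$ is a smooth matrix-valued function with $A(0)=J^\dagger$.*

*Proof.* The Hessian of $\frac12\|T\|^2$ at $0$ is $J^\top J$. Choose $\bar\Delta$ so that this Hessian is uniformly positive definite on the ball $\mathcal B(0;2\bar\Delta)$. For small $q$, the function $\frac12\|T+q\|^2$ is strictly convex there. The implicit function theorem gives a critical point $\Xi(q)$, smooth in $q$, with $\Xi(0)=0$. When $q$ and $y_1$ are small, it is the unique solution of (4).

If $q(0)=0$, then $\Xi(q)=0$. Integrating the derivative of $\Xi$ with respect to the constant coefficient therefore gives $\Xi(q)=-A(q)q(0)$ with $A$ smooth. At $q=0$ this derivative is $-J^\dagger$. ∎

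Until the end of Section 4, both assumptions hold and $\Delta\in(0,\bar\Delta]$ is fixed. Constants may depend on $F,n,p,d$ and $\Delta$.

### 2.2 Graded Interpolation Systems

Write $y_j=\rho_ju_j$ with $\rho_j>0$. The $u_j$ need not be unit vectors. Put

$$\gamma_j=\frac{\rho_j}{\rho_{j+1}}\quad(j<N),\qquad \kappa_i=\prod_{h=i}^d\rho_{N_h},\qquad q=\sum_{l=1}^N\kappa_{d_l}\alpha_l\phi_l,$$

with $\alpha_l\in\mathbb R^p$. In particular, $q(0)=\kappa_0\alpha_1$. Dividing the $j$th interpolation condition by $\kappa_{d_j}\rho_j^{d_j}$ gives

$$\sum_{l=1}^N\omega_{j,d_l}\,\phi_l(u_j)\,\alpha_l=\omega_{j,d+1}\,\frac{R(\rho_ju_j)}{\rho_j^{d+1}}, \tag{5}$$

where

$$\omega_{j,i}=\prod_{h=d_j}^{i-1}\frac{\rho_j}{\rho_{N_h}}\quad(i\ge d_j),\qquad \omega_{j,i}=\prod_{h=i}^{d_j-1}\frac{\rho_{N_h}}{\rho_j}\quad(i<d_j).$$

Every factor has the form $\rho_a/\rho_b$ with $a\le b$, so $\omega_{j,i}$ is a monomial in $\gamma$. At $\gamma=0$ it equals $1$ if $i=d_j$, or if $i=d_j+1$ and $j=N_{d_j}$. Otherwise it vanishes there.

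Let $M(u,\gamma)$ be the matrix of (5), and let $\Theta=\det M$. If $R$ is replaced by $H$, the right-hand side becomes $\omega_{j,d+1}H(u_j)$. For that system, Cramer's rule gives

$$-J^\dagger\alpha_1=\frac{S(u,\gamma)}{\Theta(u,\gamma)}=:\Psi(u,\gamma),$$

where $S$ is a polynomial map. With $\partial$ denoting the derivative in $u_N$, define the polynomial

$$W=\Theta\cdot\|S\|^2\cdot\det(\Theta\,\partial S-S\,\partial\Theta)\cdot\prod_{j=1}^N\|u_j\|^2. \tag{6}$$

Its third factor equals $\Theta^{2n}\det\partial\Psi$.

During the first sweep, the newest points have widely separated scales, while the remaining initial points share one scale. For $0\le s\le N-1$, we therefore let $\gamma^{(s)}$ have its first $s$ entries equal to $0$ and the others equal to $1$. Set $W_s=W(\cdot,\gamma^{(s)})$ and $\Psi_s=\Psi(\cdot,\gamma^{(s)})$.

**Proposition 2.** *There is a nonzero polynomial $V$ such that*

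$$\Psi_{N-1}(u)=\pm\frac{V(u_1,\dots,u_{N-1})}{V(u_2,\dots,u_N)}\,G(u_N). \tag{7}$$

*Each $W_s$ is a nonzero polynomial, homogeneous in each of $u_1,\dots,u_s$. The polynomial $W_{N-1}$ is homogeneous of positive degree in each of its $N$ arguments.*

*Proof.* Define

$$V(u_2,\dots,u_N)=\prod_{i=1}^d\det[\phi_l(u_j)]_{N_{i-1}<j,l\le N_i}.$$

This polynomial is nonzero because monomials are linearly independent. The matrix $M(u,0)$ is block upper triangular, so $\Theta(u,0)=V(u_2,\dots,u_N)$.

At $\gamma=0$, only the last entry $H(u_N)$ of the right-hand side survives. Delete the last row and first column of $M(u,0)$, and group rows $N_{i-1},\dots,N_i-1$ with the columns of degree $i$. The result is block lower triangular with determinant $V(u_1,\dots,u_{N-1})$. This proves (7).

The function $\theta(u_N)=V(u_2,\dots,u_N)$ is homogeneous of degree $d$. Euler's identity gives $DG\,u_N=(d+1)G$ and $\partial\theta\,u_N=d\,\theta$. Wherever $\theta\det DG\neq0$, we obtain

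$$\det\partial(G/\theta)=\frac{\det DG}{\theta^n}\Big(1-\frac{\partial\theta\,(DG)^{-1}G}{\theta}\Big)=\frac{\det DG}{(d+1)\,\theta^n}.$$

By Assumption 2, no factor of $W(\cdot,0)$ vanishes identically.

For $\lambda\in(0,\infty)^N$, replace $(\rho_j,u_j)$ by $(\rho_j/\lambda_j,\lambda_ju_j)$. This preserves $Y$ and replaces $\gamma_j$ by $\gamma_j\lambda_{j+1}/\lambda_j$. Both $\Theta\prod_j\rho_j^{d_j}=\det[\phi_l(y_j)]$ and $\kappa_0\Psi$ depend only on $Y$. Hence $\Theta$, $S$ and $W$ are multiplied by products of powers of the $\lambda_j$. By continuity this remains true when some $\gamma_j$ vanish, which proves the homogeneity statements. The last factor of (6) makes the degrees positive.

Finally, choose $u$ with $W(u,0)\ne0$. Then $W(u,a\gamma^{(s)})\ne0$ for small $a>0$. A suitable $\lambda$ takes $a\gamma^{(s)}$ to $\gamma^{(s)}$, so $W_s$ is nonzero. ∎

## 3 Steps, Densities and Directions

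### 3.1 One Step

**Definition 1.** A set $Y$, represented as $y_j=\rho_ju_j$, is *$(s,\delta,\eta)$-regular* if

- $\|u_j\|\le1$ for all $j$, and $\rho_N\le\eta$;
- $\gamma_j\le\eta$ for $j\le s$, and $\gamma_j=1$ for $s<j<N$;
- $|W_s(u)|\ge\delta$.

For unit vectors, write $\operatorname{dist}(v,w)=\min\{\|v-w\|,\|v+w\|\}$. We will use the elementary bound

$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|a\|}. \tag{8}$$

**Proposition 3.** *There is a constant $C_1$ such that the following holds for all sufficiently small $\delta$ and all $\eta\le\delta^{C_1}$. If $Y$ is $(s,\delta,\eta)$-regular, then $Y$ is poised, $x^+$ is unique, and:*

*(a) $\|q\|\le\delta^{-C_1}\eta$ and $\delta^{C_1}\le\|x^+\|/\kappa_0\le\delta^{-C_1}$.*

*(b) If $s=N-1$, then $\|G(u_N)\|\ge\delta^{C_1}$ and $\operatorname{dist}\big(x^+/\|x^+\|,\,g(u_N)\big)\le\delta^{-C_1}\eta$.*

*(c) With $y_1,\dots,y_{N-1}$ fixed, $x^+$ is a $C^1$ function of the last point on $\mathcal B(y_N;\delta^{C_1}\rho_N)$. On this ball it multiplies distances by at least $\delta^{C_1}\kappa_0/\rho_N$.*

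The proof is a perturbation argument for (5), given in Appendix A.

### 3.2 Propagation of Densities

No new randomness enters after the start, so we must bound how much a step can concentrate the existing distribution. Let $\mu(dx)=\|x\|^{-n}dx$. In the coordinates $v=x/\|x\|$ and $t=\log(1/\|x\|)$, this is surface measure times $dt$.

**Proposition 4.** *Let $\delta,\eta$ be as in Proposition 3, and fix $y_j,\rho_j$ for $j<N$. Let $\rho_N$ be either a constant or $\|y_N\|$, and put $\nu(dy_N)=\rho_N^{-n}dy_N$. There is a constant $C_2$, independent of these choices, such that every Borel set $Z\subset\mathbb R^n\setminus\{0\}$ satisfies*

$$\nu\{y_N:\ Y\text{ is }(s,\delta,\eta)\text{-regular and }x^+\in Z\}\le\delta^{-C_2}\mu(Z).$$

*Proof.* By additivity, assume that $Z\subset\{a\le\|x\|<2a\}$. Call the set on the left $\Omega$. The number $\kappa'=\kappa_0/\rho_N$ does not depend on $y_N$. On $\Omega$, Proposition 3(a) gives

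$$\rho_-:=\delta^{C_1}a/\kappa'\ \le\ \rho_N\ \le\ 2\delta^{-C_1}a/\kappa'=:\rho_+.$$

Thus $\Omega\subset\mathcal B(0;\rho_+)$. A maximal separated subset yields a cover of $\Omega$ by at most $(6\delta^{-3C_1})^n$ balls of radius $\delta^{C_1}\rho_-$ centered in $\Omega$. By Proposition 3(c), the part of $\Omega$ in each ball has volume at most

$$(\delta^{C_1}\kappa')^{-n}\operatorname{vol}(Z)\le(\delta^{C_1}\kappa')^{-n}(2a)^n\mu(Z).$$

Since $\nu(\Omega)\le\rho_-^{-n}\operatorname{vol}(\Omega)$, we get $\nu(\Omega)\le(12\delta^{-5C_1})^n\mu(Z)$. ∎

### 3.3 The Limiting Directions

We use the following inequality of Brudnyi and Ganzburg [2]. Let $P$ be a polynomial of degree at most $D$, let $\mathcal K\subset\mathbb R^a$ be a convex body, and let $E\subset\mathcal K$ be measurable with positive volume. Then

$$\sup_{\mathcal K}|P|\le\big(4a\operatorname{vol}\mathcal K/\operatorname{vol}E\big)^D\sup_E|P|.$$

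For nonzero $P$ on a product of unit balls, it follows that

$$\operatorname{meas}\{|P|\le\delta\}\le C(P)\,\delta^{1/D}. \tag{9}$$

If $P$ is homogeneous in an argument, (9) also holds with that ball replaced by its sphere. Indeed, shrinking that argument cannot increase $|P|$.

**Proposition 5.** *Let $K\ge1$ and $D_K=(d+1)^K\deg W$. Given unit vectors $w^0,\dots,w^{1-N}$, put $w^i=g(w^{i-N})$ for $i\ge1$. For $\delta\in(0,1)$, outside a set of starting vectors of surface measure at most $C(K)\delta^{1/D_K}$, these vectors are defined for $i<KN$ and satisfy*

$$|W_{N-1}(w^i,\dots,w^{i+1-N})|\ge2\delta\qquad(0\le i<KN).$$

*Proof.* Scale $G$ by a positive constant to obtain a map $\hat G$ of the unit ball into itself. Define $\hat w^i=\hat G(\hat w^{i-N})$ from the same starting vectors. Then

$$P_i=W_{N-1}(\hat w^i,\dots,\hat w^{i+1-N}),\qquad 0\le i<KN,$$

is a polynomial in the starting vectors. It has degree at most $D_K$ and is homogeneous in each of them.

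By Assumption 2, the image of $\hat G$ contains an open set. Substituting $\hat G$ into one vector argument of a nonzero polynomial therefore gives a nonzero polynomial. Each $P_i$ arises from $W_{N-1}$ by such substitutions and a permutation of the arguments, so $P_i\ne0$.

Discard the sets $\{|P_i|<2\delta\}$, whose measure is bounded by (9). Elsewhere we have $0<\|\hat w^i\|\le1$ and $w^i=\hat w^i/\|\hat w^i\|$. Normalizing the arguments cannot decrease $|W_{N-1}|$. ∎

## 4 Geometry-Free Interpolation

We can now state the method and its convergence theorem.

> **Algorithm 1.** Draw $x^{1-N},\dots,x^0$ at random and evaluate $F$ at these points. For $k=0,1,2,\dots$:
>
> 1. **(Interpolate)** Compute the interpolant $m_k$ on $Y_k=(x^k,\dots,x^{k+1-N})$.
> 2. **(Minimize)** Set $x^{k+1}=x^+(Y_k)$, as in (4).
> 3. **(Evaluate)** Evaluate $F(x^{k+1})$.

The algorithm breaks down if some $Y_k$ is not poised.

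**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\Delta\in(0,\bar\Delta]$. There are constants $c,C,r_0>0$ with the following property. Suppose that $r\le r_0$ and that the initial points have a joint density on $\mathcal B(x^*;r)^N$ bounded by $\Gamma r^{-nN}$. Then, with probability at least $1-C\Gamma r^c$:*

1. *every $Y_k$ is poised;*
2. *$\|x^k-x^*\|\le r^{\tau^k/2}$ for every $k\ge1$;*
3. *$\lim_k\|x^k-x^*\|^{1/\tau^k}$ exists and lies in $(0,1)$, so the order is exactly $\tau$;*
4. *$m_k$ converges to the Taylor polynomial of degree $d$ of $F$ at $x^*$.*

For independent uniform points in the ball, $\Gamma$ depends only on $n$ and $d$.

*Proof.* Let $L=\log(1/r)$. Assign to $x^k$ the scale $\sigma_k=r$ if $k\le0$, and $\sigma_k=\|x^k\|$ if $k\ge1$. Put $v^k=x^k/\sigma_k$ and $t_k=\log(1/\sigma_k)$. We represent $Y_k$ by $\rho_j=\sigma_{k+1-j}$ and $u_j=v^{k+1-j}$, and set $s_k=\min\{k,N-1\}$.

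**Step 1: thresholds.** By (3), we can choose $\beta$ with $(d+1)^{1/N}<\beta<\tau$. Since $\beta^N>d+1$, we can then choose $K$ so large that $B=\beta^{KN}$ satisfies

$$B\ge2,\qquad B-1\ge2C_2KND_K. \tag{10}$$

Divide the iterations into blocks. For $0\le i<N$, block $i$ is the single iteration $k_i=i$. For $i\ge N$, block $i$ consists of the $KN$ iterations starting at $k_i=N+(i-N)KN$. For $k$ in block $i$, set

$$\delta_k=r^{\epsilon B^i},\qquad \eta_k=r^{\tau^{k-2N}/4}.$$

We have $\log(1/\delta_k)\le\epsilon LB^N\beta^k$. As $\beta<\tau$, we can fix $\epsilon>0$, independent of $r$, such that

$$C_1\sum_{k\ge0}\tau^{-k}\log\frac1{\delta_k}\le\frac{L}{4\tau^N},\qquad \eta_k\le\delta_k^{(C_1+1)K+3}\quad(k\ge0). \tag{11}$$

Finally, take $r_0$ small. This makes all $\delta_k\le r^\epsilon$ as small as we need.

Say that iteration $k$ *passes* if

$$|W_{s_k}(v^k,\dots,v^{k+1-N})|\ge\delta_k.$$

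This test is used only in the analysis. Let $\mathcal E_k$ be the event that iterations $0,\dots,k-1$ pass.

**Step 2: passing implies convergence.** We claim that on $\mathcal E_k$ the points $x^1,\dots,x^k$ are defined and nonzero, and

$$\tfrac12L\tau^j\le t_j\le2L\tau^{j+N}\quad(1-N\le j\le k),\qquad t_j-t_{j-1}\ge\tfrac14L\tau^{j-N}\quad(1\le j\le k). \tag{12}$$

This is clear for $k=0$. Suppose it holds for $k$ and that iteration $k$ passes. By (12), $Y_k$ is $(s_k,\delta_k,\eta_k)$-regular. Proposition 3(a) gives

$$t_{k+1}=\sum_{h=0}^dt_{k+1-N_h}+\xi_{k+1},\qquad|\xi_{k+1}|\le C_1\log(1/\delta_k).$$

With $a_j=t_j/\tau^j$, this reads

$$a_{k+1}=\sum_{h=0}^d\tau^{-N_h}a_{k+1-N_h}+\tau^{-k-1}\xi_{k+1}. \tag{13}$$

By (2), the sum is a convex combination. The initial values lie in $[L,L\tau^N]$. By (11), the absolute values of the error terms total at most $L/(4\tau^N)$. This proves the first part of (12) for $k+1$. The second part follows from

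$$t_{k+1}-t_k\ge t_{k+1-N}-|\xi_{k+1}|\ge\tfrac12L\tau^{k+1-N}-\tfrac14L\tau^{k+1-N}.$$

If all iterations pass, conclusions 1 and 2 follow. The companion matrix of (13) is stochastic, and it is primitive because lags $1$ and $N$ have positive weights. Since the errors are summable, $a_k$ converges. Its limit is positive by (12), which gives conclusion 3. Conclusion 4 follows from Proposition 3(a), since $\delta_k^{-C_1}\eta_k\to0$.

**Step 3: few directions lead to failure within a block.** Consider block $i$, and write $k=k_i$, $\delta=\delta_k$ and $\eta=\eta_k$. We claim that, on $\mathcal E_k$, the whole block passes unless $(v^k,\dots,v^{k+1-N})$ lies in a deterministic set of measure at most $C(K)\delta^{1/D_K}$. The measure is Lebesgue measure for the entries with nonpositive index, and surface measure for the others.

For $i<N$, this follows from Proposition 2 and (9).

For $i\ge N$, put $w^j=v^{k+j}$ for $1-N\le j\le0$, and suppose that these vectors avoid the exceptional set of Proposition 5. Continue the sequence $w^j$ as in that proposition, and let $e_j=\operatorname{dist}(v^{k+j},w^j)$.

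As long as the iterations of the block pass, Proposition 3(b), inequality (8) and the identity $g(-w)=\pm g(w)$ give

$$e_{j+1}\le\delta^{-C_1-1}(e_{j+1-N}+\eta).$$

We have $e_j=0$ for $j\le0$, and at most $K$ applications reach any $j<KN$. By (11),

$$e_j\le K\delta^{-(C_1+1)K}\eta\le K\delta^3\le\delta^2.$$

The function $|W_{N-1}|$ is Lipschitz on unit vectors and is unchanged when an argument changes sign. Its value at the next iteration of the block is therefore at least $2\delta-O(\delta^2)\ge\delta$. By induction, the whole block passes.

**Step 4: the probability of failure.** Give $x^j$ the reference measure $\sigma_j^{-n}dx^j$. The density of $Y_0$ with respect to the product of these measures is at most $\Gamma$.

An iteration keeps $N-1$ points and replaces the oldest. By Proposition 4 and Fubini's theorem, the measure $Z\mapsto\mathbb P(\mathcal E_k\cap\{Y_k\in Z\})$ therefore has density at most $\Gamma\prod_{j<k}\delta_j^{-C_2}$. At $k=k_i$, condition (10) gives

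$$\prod_{j<k}\delta_j^{-C_2}\le\exp\Big(\frac{C_2KN\,\epsilon LB^i}{B-1}\Big)\le\delta_k^{-1/(2D_K)}.$$

By (12), integrating out the variables $t_j$ costs a factor of at most $(2L\tau^{k+N})^N$. By Step 3, the probability that the first failure occurs in block $i$ is at most

$$C(K)\,\Gamma\,(2L\tau^{k_i+N})^N\,r^{\epsilon B^i/(2D_K)}.$$

We have $k_i\le iKN$ and $B^i\ge i+1$. For small $r$, these bounds are dominated by a geometric series with sum at most $C\Gamma r^{\epsilon/(4D_K)}$. ∎

Some initial sets must be excluded. Take $d=1$, $n\ge2$ and $F_i(x)=x_i+x_i^2$, which satisfies both assumptions. Choose a small, well-poised initial set whose $n$ newest points lie in the hyperplane $x_1=0$. The next iterate also lies in this hyperplane, so $Y_1$ is not poised. Such sets exist arbitrarily close to the solution.

## 5 Practical Considerations

### 5.1 Removing Assumption 2

Assumption 2 cannot simply be dropped. If $p=n\ge2$ and one equation is affine, every zero of every model lies in one hyperplane. An interpolation set made up of such points is not poised.

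One more random draw repairs this without any additional evaluation. For $b\in\mathbb R^n$, the function $F_b(x)=e^{b^\top x}F(x)$ has the same zeros as $F$.

**Theorem 2.** *Let Assumption 1 hold. For Lebesgue-almost every $b$, the function $F_b$ satisfies both assumptions. Theorem 1 therefore applies to Algorithm 1 run on $F_b$, with constants depending on $b$.*

*Proof.* Assumption 1 is clear. Translating $x^*$ to $0$ changes the weight by a constant factor, which does not affect $G$. Let $H_i$ be the homogeneous Taylor term of $F$ of degree $i$. The map associated with $F_b$ is

$$G_b(v)=\sum_{i=0}^d\frac{(b^\top v)^i}{i!}\,J^\dagger H_{d+1-i}(v).$$

Its part of highest degree in $b$ is $(b^\top v)^dv/d!$. For fixed $v\ne0$, the determinant $\det DG_b(v)$ is thus a polynomial in $b$ with leading part

$$(d+1)(b^\top v)^{nd}/(d!)^n.$$

This polynomial is nonzero, so it vanishes only on a null set. ∎

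### 5.2 Combination with a Global Method

Suppose that some other method generates points $z_j\to x^*$, with $z_j\ne x^*$. Whenever $\varphi_j=\|F(z_j)\|\in(0,\frac12]$, make an *attempt*: run Algorithm 1 from $N$ fresh uniform points in $\mathcal B(z_j;\varphi_j)$. Abandon the attempt, and resume the other method, if it breaks down or if $\|F(x^k)\|>\varphi_j^{\tau^k/4}$ for some $k\ge1$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\Delta\in(0,\bar\Delta]$. With probability one, some attempt is never abandoned. The residuals then converge to zero with R-order at least $\tau$ per evaluation, and all but finitely many evaluations are made at model minimizers.*

*Proof.* By Assumption 1, $\varphi_j$ is comparable to $\|z_j-x^*\|$ for large $j$. Theorem 1 applies with $r=\|z_j-x^*\|+\varphi_j$ and bounded $\Gamma$. For large $j$, its second conclusion implies that the attempt is never abandoned. The probability of abandoning attempt $j$ therefore tends to zero, so the probability of abandoning every attempt is zero. ∎

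### 5.3 A Note on the Geometry of the Iterates

One might suspect that random initial points simply make the classical hypothesis true. They do not.

**Proposition 6.** *Let $d=1$ and $p=n\ge2$. There is a nonempty open set of quadratic maps $G$, all satisfying Assumption 2, with the following property. Let $F$ satisfy Assumption 1 and have such a $G$. On the event constructed in the proof of Theorem 1, the second largest singular value of*

$$\left[\frac{x^{k-1}-x^k}{\|x^{k-1}-x^k\|},\ \dots,\ \frac{x^{k-n}-x^k}{\|x^{k-n}-x^k\|}\right]$$

*tends to zero.*

*Proof.* Let

$$G(v)=(\|v\|^2,0,\dots,0)^\top+\tfrac1{10}(v_1^2,\dots,v_n^2)^\top.$$

Its Jacobian is triangular, and is invertible when all $v_i\ne0$. On the unit sphere, $\|G\|\ge1$ and $G$ is $\frac15$-Lipschitz. By (8), $g$ is $\frac25$-Lipschitz there.

For all nearby quadratic maps, Assumption 2 persists and $g$ is an even $\frac12$-contraction of the sphere. Let $\bar v$ be its fixed point. Proposition 3(b) gives

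$$\operatorname{dist}(v^{k+1},\bar v)\le\tfrac12\operatorname{dist}(v^{k+1-N},\bar v)+o(1),$$

so $\operatorname{dist}(v^k,\bar v)\to0$. By (12), the $j$th column of the matrix is $v^{k-j}+o(1)$. Every column therefore approaches the line through $\bar v$. ∎

On these problems, any fixed threshold on the linear independence of the normalized displacements eventually rejects every interpolation set. The method that ignores the threshold converges with its full order, and its model Jacobians converge to $J$.

## 6 Conclusion

Near a regular zero, randomizing once replaces geometry improvement for residual models of every degree. In particular, for generic problems, Wolfe's secant method attains its classical order from most nearby initial sets, even where the hypothesis behind the classical proof fails.

The analysis is local, assumes exact arithmetic, and gives no useful dependence of $c$ and $r_0$ on the dimension. It does not cover nonzero residuals or interpolation of a scalar objective as in [8]. In those settings the step is governed by the gradient of the interpolation error, and formula (7) no longer describes its direction. Whether random initial points suffice there is left open.

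## Appendix A. Proof of Proposition 3

Keep $\rho$ and $u_1,\dots,u_{N-1}$ fixed, and let the last argument vary in the ball $\mathcal U$ of radius $\delta^2$ about $u_N$. Write $O^*(z)$ for a quantity bounded by $\delta^{-C}z$, for some constant $C$ and all small $\delta$.

Since $W_s$ is Lipschitz on bounded sets, $|W_s|\ge\delta/2$ on $\mathcal U$. The factors in (6) are bounded, so each has modulus at least a constant multiple of $\delta$. Hence the following quantities are $O^*(1)$ on $\mathcal U$:

$$\|M(u,\gamma^{(s)})^{-1}\|,\quad\|\Psi_s\|,\quad\|\Psi_s\|^{-1},\quad\|\partial\Psi_s\|,\quad\|\partial^2\Psi_s\|,\quad\|(\partial\Psi_s)^{-1}\|. \tag{14}$$

Regularity gives $\rho_j\le\eta$ for all $j$ and $\|\gamma-\gamma^{(s)}\|_\infty\le\eta$. By Taylor's theorem, $R-H=O(\|x\|^{d+2})$ and $D(R-H)=O(\|x\|^{d+1})$. Thus $\rho_j^{-d-1}R(\rho_jv)-H(v)$ and its derivative in $v$ are $O(\eta)$ for $\|v\|\le2$.

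The matrix and right-hand side of (5), together with their $\partial$-derivatives, therefore differ by $O(\eta)$ from those defining $\Psi_s$. If $C_1$ is large enough, $M(u,\gamma)$ is invertible with inverse $O^*(1)$, so the set is poised. Moreover, $\alpha$ and $\partial\alpha$ are $O^*(1)$, while $-J^\dagger\alpha_1-\Psi_s$ and its $\partial$-derivative are $O^*(\eta)$.

Since $\kappa_i\le\rho_N\le\eta$, both $q$ and $\partial q$ are $O^*(\eta)$. Proposition 1 applies, and $\chi=x^+/\kappa_0=-A(q)\alpha_1$ satisfies

$$\|\chi-\Psi_s\|+\|\partial\chi-\partial\Psi_s\|=O^*(\eta)\quad\text{on }\mathcal U. \tag{15}$$

Let $C_0\ge2$ be an exponent valid in all of these bounds. It does not change when $C_1$ is increased, so we may take $C_1\ge2C_0+1$.

Part (a) follows from the bound on $q$, together with (14) and (15). The direction estimate in (b) follows from (7), (8) and (15). For $s=N-1$ we have $S=\pm V(u_1,\dots,u_{N-1})G(u_N)$ with $V$ bounded, so the lower bound on $\|S\|$ gives the one on $\|G(u_N)\|$.

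For (c), restrict to the ball of radius $\delta^{C_1}$ about $u_N$. There $\partial\chi$ differs from the value of $\partial\Psi_s$ at the center by at most

$$\delta^{-C_0}(\eta+\delta^{C_1})\le\tfrac12\delta^{C_0}.$$

The matrix at the center has smallest singular value at least $\delta^{C_0}$. Integrating along segments shows that $\chi$ multiplies distances by at least $\frac12\delta^{C_0}\ge\delta^{C_1}$. Rescaling by $y_N=\rho_Nu_N$ and $x^+=\kappa_0\chi$ proves (c). ∎
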